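# The Effective Regularizer of *Q*-Guided Diffusion Policies in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—**Many offline reinforcement learning (RL) algorithms train a diffusion policy by adding a critic term to the denoising loss, and rely on that loss to keep the policy near the data. This work determines what the loss enforces. With a deterministic solver that evaluates the network at least twice, it enforces nothing: every action distribution can be generated at arbitrarily small excess loss. Regularization is restored by a Lipschitz bound $\Lambda$ on the network or by sampler noise $\sigma$, and its strength is obtained with matching upper and lower bounds. For a first-order sampler with $K$ steps in dimension $d$, moving an action by $v$ costs order $\Lambda^{-\theta}|v|^2$ in the deterministic case, where $\theta=d\,[1-(d/(d+2))^{K-1}]$. With small noise and unrestricted networks it costs order $\sigma^2(|v|/\sigma)^{2/G}$, where $G=\sum_{j<K}(d/2)^j$. One recursion covers all mixed cases. For the exact flow the sharp exponent is $\theta=d$, whereas existing Wasserstein bounds grow exponentially in $\Lambda$. These results locate the guidance weight at which the actor passes from imitation to unconstrained maximization of the critic.

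## I. Introduction

Offline RL learns from a fixed dataset, so its critic can be trusted only near the logged actions. Value regularization responds by modifying the critic [2]. Policy regularization instead penalizes the actor for leaving the behavior policy [3].

Diffusion models have become a standard tool for the second approach. Diffusion *Q*-learning [4] minimizes the denoising loss of [5] minus a multiple of the critic's value at the generated action. Later methods accelerate sampling with deterministic solvers [6], [7], [8] or use flow models [9]. The DPBAC algorithm of Dong *et al.* [1] combines this actor objective, sampled by DPM-Solver, with a behavior-corrected critic. Its error bound [1, Th. 4] depends on the total variation (TV) distance between the learned and behavior policies. The denoising loss is assigned the task of keeping that distance small, but no result there connects the two.

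Sampling theory supplies only one-sided connections. For stochastic samplers, a suitably weighted denoising loss bounds a Kullback–Leibler (KL) divergence [10], [11]. For deterministic flows, it bounds the Wasserstein distance with a factor exponential in the Lipschitz constant of the network [12], [13]. Known TV bounds for such flows require further control of derivatives [14], [15].

In generative modeling the network's error is an accident, but under *Q*-guidance it is optimized. The loss is measured on noised data, while the critic is measured along the sampler's own path, and the actor is free to separate the two. This raises three questions: whether the loss constrains the policy at all, which penalty it imposes when it does, and how the guidance weight should be scaled. The contributions are the following.

1. For every explicit deterministic solver with at least two evaluations, including DPM-Solver of each order, the loss places no restriction on the policy. For first-order solvers the failure is also local: no smooth local minimizer balances the loss against a nonzero critic gradient.
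2. For first-order samplers, the loss is shown to be equivalent to an explicit transport cost, for every combination of a large Lipschitz bound and a small noise level.
3. For the exact flow, the sharp factor relating the loss to squared displacement is shown to be $\Lambda^d$.
4. The order of the critical guidance weight is determined. Above it, correcting the critic on the dataset cannot prevent the actor from leaving the data.

The closest earlier result known to me is an example of Li *et al.* [14], in which rounding one iterate to a lattice makes the TV error equal to one at small score error. Rounding is also the first step here. The new point is that later steps can use the rounded iterate to produce an *arbitrary* policy, at a price that can be computed sharply. Concentrating mass before moving it is familiar from the control of continuity equations [16], and dyadic merging is familiar from branched transport [17]. Empirically, critic-guided diffusion actors have been observed to drift outside the support of a cloned reference policy [18].

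## II. Preliminaries

### A. Policy-Regularized Offline Reinforcement Learning

Fix a state and omit it from the notation. The action space is $\mathcal A=[-1,1]^d$, and $\Pi$ denotes projection onto it. The behavior policy $\mu$ is any probability law on $\mathcal A$, and the critic $Q$ is continuous on $\mathcal A$. The intended target in [1] is the KL-regularized policy $\pi\propto\mu\exp(\lambda Q)$, which stays on the support of $\mu$.

### B. Diffusion Model

List the $K$ noise levels in the order in which the sampler uses them. For $0\le k<K$, let $p_k$ be the density of $m_ka+s_kZ$. Here $a\sim\mu$, $Z\sim\mathcal N(0,I)$, $s_k>0$, and $m_k/s_k\ge0$ increases strictly with $k$. Each $p_k$ is positive, continuous and bounded.

For weights $w_k>0$, the denoising loss of a network $(\xi_k)$ is $\sum_kw_k\mathbb E|Z-\xi_k(m_ka+s_kZ)|^2$. Its minimizer, called the *pretrained network*, is
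$$\xi_k^*(x)=\frac{x-m_kD_k(x)}{s_k},\qquad D_k(x)=\mathbb E[a\mid m_ka+s_kZ=x].$$
By orthogonality of conditional expectation, the excess loss is
$$\mathcal E=\sum_{k=0}^{K-1}w_k\int|\xi_k-\xi_k^*|^2\,p_k\,dx. \tag{1}$$
If the sampler outputs $X_K$, the actor objective of [1], [4] is, up to an additive constant,
$$J=\mathcal E-\varsigma\,\mathbb E\,Q(\Pi X_K), \tag{2}$$
where $\varsigma>0$ is the guidance weight.

### C. Samplers

All samplers start from $X_0\sim\mathcal N(0,I)$. An *explicit solver* has the form
$$X_{k+1}=\Phi_k\big(X_0,\xi_0(X_0),\dots,\xi_{k-1}(X_{k-1})\big)+\beta_k\,\xi_k(X_k), \tag{3}$$
with $\Phi_k$ affine and $\beta_k\neq0$. This includes DPM-Solver-1, -2 and -3 [7], with $K$ counting network evaluations.

A *first-order sampler* with noise level $\sigma\in[0,1]$ has the form
$$X_{k+1}=T_k(X_k)+u_k(X_k)+\sigma Z_{k+1},\qquad T_k(x)=\alpha_kx+\alpha_k'D_k(x). \tag{4}$$
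Here $u_k=\beta_k(\xi_k-\xi^*_k)$ with $\beta_k\ne0$. The coefficients satisfy $\alpha_k,\alpha_k'\ge0$, with $\alpha_k>0$ for $k\le K-2$. The $Z_k$ are independent centered Gaussians with fixed nonsingular covariances, and $Z_K=0$ is also allowed.

DDIM [6], which coincides with DPM-Solver-1, is the case
$$\sigma=0,\qquad \alpha_k=s_{k+1}/s_k,\qquad \alpha_k'=m_{k+1}-m_k\alpha_k,$$
with $(m_K,s_K)=(1,0)$. Euler sampling of a flow-matching model and the ancestral sampler of [5] also have the form (4). After rescaling the weights, $\mathcal E(u)=\sum_kw_k\int|u_k|^2p_k$.

Call $u$ *admissible* if every $u_k$ is $\Lambda$-Lipschitz, where $\Lambda\in[1,\infty]$ and $\Lambda=\infty$ permits all Borel maps. Since $\xi^*$ is Lipschitz, for large $\Lambda$ this is a Lipschitz bound on the network itself, up to constant factors.

Let $Y_k$ follow (4) with $u=0$, using the same $X_0$ and $Z_k$. Let $Y_k^\circ$ follow it with $u=0$ and $\sigma=0$. Define
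$$\Delta_k=X_k-Y_k,\qquad \widehat\Delta_k=\min\{1,|\Delta_k|\}.$$

The Jacobian of $D_k$ is $m_ks_k^{-2}\operatorname{Cov}(a\mid x)$, which is bounded and positive semidefinite. This gives two properties.

- **(P1)** Every $T_k$ is smooth and $L$-Lipschitz for some $L\ge1$. For $k\le K-2$ it is a bi-Lipschitz bijection.
- **(P2)** For $1\le k<K$, the densities of $Y_k$ and $T_{k-1}(Y_{k-1})$ are bounded uniformly in $\sigma$. The density of $Y^\circ_{K-1}$ is bounded below on compact sets.

Constants $c,C>0$ may depend on $d$, $K$, $\mu$, the weights and the sampler's coefficients, and on a radius $R$ or tolerance $\delta$ when present. They never depend on $\Lambda$ or $\sigma$. Lebesgue measure is denoted by $\operatorname{vol}$, and $B_R$ is the closed ball of radius $R$ about the origin.

## III. Analysis of the Denoising Regularizer

### A. Deterministic Solvers With Unrestricted Networks

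The first result shows that two deterministic evaluations suffice to defeat the loss.

**Theorem 1.** *Consider any explicit solver (3) with $K\ge2$. For every probability law $\pi$ on $\mathbb R^d$ and every $\epsilon>0$:*

1. *Some Borel network has $\mathcal E\le\epsilon$ and $X_K\sim\pi$.*
2. *Some network with all $\xi_k-\xi_k^*$ continuous and compactly supported has $\mathcal E\le\epsilon$ and an output law within $\epsilon$ of $\pi$ in TV.*

*Hence, for every $\varsigma>0$, $\inf J=-\varsigma\max_{\mathcal A}Q$, and $\mathbb EQ(\Pi X_K)\to\max_{\mathcal A}Q$ along every minimizing sequence.*

*Proof:* See Appendix A.

One might hope that a well-regularized local minimizer exists even though the infimum is degenerate. The next theorem excludes this.

**Theorem 2.** *Consider (4) with $\sigma=0$ and $K\ge2$. Let $Q$ and $u$ be of class $C^2$, with $\mathcal E(u)<\infty$. Suppose that, with positive probability, $X_K$ is an interior point of $\mathcal A$ at which $\nabla Q\ne0$. Then for every $\varsigma>0$ there are compactly supported $C^2$ directions $\zeta^\omega$, each bounded by one, such that*
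$$\frac{d^2}{dt^2}J(u+t\zeta^\omega)\Big|_{t=0}\longrightarrow-\infty\qquad(\omega\to\infty).$$
*In particular, $u$ is not a local minimizer of $J$ in the $C^2$ topology.*

*Proof:* See Appendix B.

### B. The Effective Transport Cost

From now on $(\Lambda,\sigma)\neq(\infty,0)$. Suppose that earlier steps have gathered the samples into clusters a distance $\ell$ apart. To move every cluster by $t$, the next step must act on a ball of radius about
$$b(t)=\max\{\sigma,\ t/\Lambda\}$$
around each one. These balls fill a fraction $(b(t)/\ell)^d$ of space, so the expected price is $t^2(b(t)/\ell)^d$. This motivates the following definition.

**Definition 1.** For a budget $e>0$, let $\ell_1(e)=\sqrt e$, and let $\ell_{k+1}(e)$ be the unique $t>0$ satisfying
$$t^2=e\,\max\{1,\ \ell_k(e)/b(t)\}^d. \tag{5}$$
The *effective cost* $\psi_k$ is the inverse function of $\ell_k$, with $\psi_k(0)=0$.

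**Lemma 1.** *Write $A_k(e)=\ell_k(e)/\sqrt e$.*

1. *Each $\ell_k$ is an increasing bijection of $(0,\infty)$, and $A_k(e)$ is nondecreasing in both $e$ and $k$. Hence $\psi_{k+1}\le\psi_k$, and $\psi_k(\kappa t)\le\kappa^2\psi_k(t)$ for $\kappa\ge1$.*
2. *If $\sigma=0$, then*
$$\psi_K(t)=\Lambda^{-\theta}t^2,\qquad \theta=d\Big[1-\Big(\frac d{d+2}\Big)^{K-1}\Big]. \tag{6}$$
*If $\Lambda=\infty$, then $\psi_K(t)=t^2$ for $t\le\sigma$, and for $t\ge\sigma$,*
$$\psi_K(t)=\sigma^2(t/\sigma)^{2/G},\qquad G=\sum_{j=0}^{K-1}(d/2)^j. \tag{7}$$
3. *Fix $t>0$ and put $e=\psi_K(t)$. As $(\Lambda,\sigma)\to(\infty,0)$, $A_{k+1}(e)/A_k(e)\to\infty$ for $1\le k<K$.*

*Proof:* See Appendix C.

To prove that no network does better than clustering, one must compare the size of $u_k$ on the tuned path with its size on noised data. Let $P_k$ be the law with density $p_k$.

**Lemma 2.** *For admissible $u$, $1\le k<K$, $v>0$, $0<\rho\le1$ and $R\ge1$,*
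$$\mathbb P\big(|u_k(X_k)|>v,\ |\Delta_k|\le\rho,\ |Y_k|\le R\big)\le C\max\Big\{1,\frac{\rho}{b(\min\{v,1\})}\Big\}^d P_k\big(|u_k|>v/2\big). \tag{8}$$

*Proof:* See Appendix D.

**Theorem 3.** *Let $\mathcal G_R=\{\max_{k<K}|Y_k|\le R\}$. For all $\Lambda$, $\sigma$ and admissible $u$,*
$$\mathbb E\big[\psi_K(\widehat\Delta_K)\,;\ \mathcal G_R\big]\le C\,\mathcal E(u). \tag{9}$$

*Proof:* See Appendix E.

The event $\mathcal G_R$ involves only the pretrained sampler. Its probability tends to one as $R\to\infty$, uniformly in $\sigma$.

Inequality (9) is attained, up to constants, by every piecewise constant displacement of the policy.

**Definition 2.** A *displacement pattern of radius $R$* consists of finitely many disjoint closed cubes $S_j\subset B_R$ and vectors $v_j$ with $0<|v_j|\le R$. Its *transport cost* is
$$\mathcal W=\sum_j\mathbb P(Y^\circ_{K-1}\in S_j)\,\psi_K(|v_j|).$$
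A perturbation $u$ *realizes* the pattern with accuracy $(\epsilon,\delta)$ if
$$\mathbb P\big(|\Delta_K-v_j|\le\epsilon\ \big|\ Y^\circ_{K-1}\in S_j\big)\ge1-\delta\quad\text{for all }j,$$
$$\mathbb P\big(\Delta_K\ne0,\ Y^\circ_{K-1}\notin\textstyle\bigcup_jS_j\big)\le\epsilon.$$

**Theorem 4.** *Let $K\ge2$, $R\ge1$ and $0<\delta<1/2$. There are constants $c,C$ with the following property. For every pattern of radius $R$ and every $0<\epsilon\le\min_j|v_j|/2$, once $\Lambda$ is large enough and $\sigma$ is small enough,*
$$c\,\mathcal W\le\inf\big\{\mathcal E(u):u\text{ is admissible and realizes the pattern with accuracy }(\epsilon,\delta)\big\}\le C\,\mathcal W. \tag{10}$$
*The constants do not depend on the pattern or on $\epsilon$.*

*Proof:* See Appendix F.

**Remark 1.** For deterministic samplers, (6) and (10) identify the loss with $\Lambda^{-\theta}$ times the squared distance between tuned and pretrained actions that share their initial noise. That squared distance is the type of penalty imposed explicitly in flow *Q*-learning [9]. It is not a KL or TV penalty. The usual Grönwall argument gives the exponent $2(K-1)$, whereas the true exponent $\theta$ stays below $d$. It increases with $K$, so for large $\Lambda$ additional steps weaken the regularizer.

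**Remark 2.** With noise, the cost (7) grows as $|v|^{2/G}$. As $K$ increases, this power tends to one for $d=1$, equals $2/K$ for $d=2$, and decays geometrically for $d\ge3$. In the last two cases the cost soon measures mainly how much mass is moved, as TV does. The TV-like control sought in [1] therefore comes from sampler noise.

### C. The Exact Flow

The phenomenon is not caused by discretization. On $t\in[0,1]$, consider
$$\dot X_t=f_t(X_t)+u_t(X_t),\qquad\dot Y_t=f_t(Y_t),\qquad X_0=Y_0\sim\mathcal N(0,I),$$
with $\mathcal E(u)=\int_0^1\!\int|u_t|^2p_t\,dx\,dt$. Assume that $f$ is smooth with bounded spatial derivative, and that $p_t(x)$ is positive, jointly continuous and bounded. This covers the pretrained probability flow between any two positive noise levels of a smooth schedule.

**Theorem 5.** *Let $1\le\Lambda<\infty$.*

1. *If every $u_t$ is $\Lambda$-Lipschitz, then*
$$\mathbb E\big[\min\{1,|X_1-Y_1|\}^2\,;\ |Y_0|\le R\big]\le C\Lambda^d\,\mathcal E(u).$$
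2. *For every $a\in\mathbb R^d$ and $\delta>0$ there is a constant $C_{a,\delta}$ such that, for all large $\Lambda$, some $u$ with $\Lambda$-Lipschitz $u_t$ satisfies*
$$\mathcal E(u)\le C_{a,\delta}\Lambda^{-d},\qquad\mathbb P(|X_1-a|\le\delta)\ge1-\delta.$$

*Proof:* See Appendix G.

## IV. Consequences for Actor Improvement

### A. The Critical Guidance Weight

Return to (4) with $K\ge2$, and define $\varsigma_c=\psi_K(1)$. It equals $\Lambda^{-\theta}$ for deterministic samplers and $\sigma^{2-2/G}$ for unrestricted networks.

**Theorem 6.** *Let $(\Lambda,\sigma)\to(\infty,0)$ along a sequence, with guidance weights $\varsigma$. Let $u$ be admissible and minimize $J$ over admissible perturbations to within $o(\varsigma)$.*

1. *If $\varsigma/\varsigma_c\to0$, then $\Delta_K\to0$ in probability.*
2. *If $\varsigma/\varsigma_c\to\infty$, then $\mathbb EQ(\Pi X_K)\to\max_{\mathcal A}Q$, whatever the behavior policy.*

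*Moreover $\varsigma_c\to0$, so every fixed $\varsigma>0$ falls under the second case.*

*Proof:* See Appendix H.

Table I evaluates (6) for the action dimensions and step counts reported in [1], assuming a first-order solver. The entries are values of the formula, not measurements.

**Table I. Exponent in $\varsigma_c=\Lambda^{-\theta}$**

| Task | $d$ | $K$ | $\theta$ |
|---|---|---|---|
| hopper | 3 | 6 | 2.77 |
| halfcheetah, walker2d | 6 | 6 | 4.58 |
| AntMaze | 8 | 8 | 6.32 |
| kitchen | 9 | 10 | 7.52 |
| pen | 24 | 10 | 12.32 |

### B. Interaction With the Corrected Critic

The critic of DPBAC is regressed, at dataset pairs, on a temporal-difference target plus $\eta(Q^\mu-Q)$, where $Q^\mu$ is the behavior critic. No value of $\eta$ compensates for the failure of the regularizer.

**Corollary 1.** *Suppose $\operatorname{supp}\mu\ne\mathcal A$. There are a one-decision problem with rewards in $[-1,1]$ and continuous critics with zero loss for every $\eta$ such that:*

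1. *The behavior policy and the KL-regularized policy both have return $1$.*
2. *In case 2 of Theorem 6, and along minimizing sequences in Theorem 1, the actor's return tends to $-1$ and its TV distance from $\mu$ tends to $1$.*

*Proof:* Choose a continuous $\varphi:\mathcal A\to[0,1]$ that vanishes on $\operatorname{supp}\mu$ and attains the value one. Let the reward be $1-2\varphi$, and let the episode then end. Take the behavior critic equal to $1$ and the learned critic $Q=1+\varphi$.

On the data, all rewards, targets and critics equal one, so both critic losses vanish. Every policy supported on $\operatorname{supp}\mu$ has return one. The cited theorems give $\mathbb E\varphi(\Pi X_K)\to1$, which proves the second claim. ∎

**Remark 3.** There is a simple repair. By (P1),
$$|\Delta_{k+1}|\le L|\Delta_k|+|u_k(X_k)|, \tag{11}$$
and so $\mathbb E|\Delta_K|^2\le C\sum_k\mathbb E|u_k(X_k)|^2$ for every $\Lambda$ and $\sigma$. Penalizing the difference from the pretrained network *along the tuned path* thus gives Wasserstein control without a Lipschitz assumption. Control-based fine-tuning rests on a penalty of this kind [19], and DPBAC already stores the pretrained network.

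## V. Conclusion

The denoising loss does not by itself regularize a diffusion policy that is sampled deterministically in two or more steps. For first-order samplers, a Lipschitz bound or a small amount of noise turns it into the transport cost $\psi_K$, and $\psi_K(1)$ is the critical scale of the guidance weight.

These results concern the population objective, and their constants depend on the dimension. The extremal networks vary on fine scales, and it is not shown that a particular architecture trained by stochastic gradients reaches them. The collapse does not apply to the full-noise sampler of [4], for which (9) holds with $\psi_K(t)=t^2$ on $[0,1]$. Sharp costs for higher-order solvers remain open.

## Appendix A: Proof of Theorem 1

Let $N_0\subset[0,1)^d$ be a Cantor set of volume zero. Any two uncountable standard Borel spaces are Borel isomorphic [20, Th. 15.6]. Hence there is a bijection $\iota:\mathbb R^d\to N_0$ that is Borel in both directions. For $h>0$, put
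$$\operatorname{enc}(y,x)=h\big(\lfloor y/h\rfloor+\iota(x)\big),$$
with the floor taken in each coordinate. This point lies in the null set $N=h(\mathbb Z^d+N_0)$ and is within $h\sqrt d$ of $y$. A Borel map $\operatorname{dec}:N\to\mathbb R^d$ recovers $x$ from it.

Choose a Borel map $\Gamma$ with $\Gamma(X_0)\sim\pi$. For each initial point $x$, prescribe the path
$$x_1=\operatorname{enc}\big(\Phi_0(x)+\beta_0\xi_0^*(x),\,x\big),\qquad x_k=\operatorname{enc}(0,x)\ \ (2\le k<K),\qquad x_K=\Gamma(x).$$
Since $\beta_k\ne0$, (3) determines in turn the network outputs $\Xi_k(x)$ that produce this path, and they are Borel.

Set $\xi_0=\Xi_0$. For $k\ge1$, set $\xi_k=\Xi_k\circ\operatorname{dec}$ on $N$ and $\xi_k=\xi_k^*$ elsewhere. The solver then follows the prescribed path. Only level zero contributes to (1), and $|\xi_0-\xi_0^*|\le h\sqrt d/|\beta_0|$. Taking $h$ small proves part 1.

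For part 2, start from this network and let $g_k=\xi_k-\xi_k^*$. Replace $g_k$ by $g_k\mathbf 1\{|g_k|\le M,\ |x|\le M\}$ with $M$ large. Then apply Lusin's theorem to the finite measure $P_k+\operatorname{law}(X_k)$. It gives a continuous, compactly supported $g_k'$, bounded by $M$ in each coordinate, that agrees with the truncated function outside a set of arbitrarily small measure.

Thus $\|g_k'-g_k\|_{L^2(P_k)}$ and $\mathbb P(g_k'(X_k)\ne g_k(X_k))$ can both be made arbitrarily small. Outside the union of these events the two solvers have identical paths, which proves part 2.

Finally, $J\ge-\varsigma\max Q$ always holds. Taking $\pi$ to be a point mass at a maximizer of $Q$ gives the last assertion. ∎

## Appendix B: Proof of Theorem 2

The argument uses oscillating test functions, as in the calculus of variations. Write $F=T_{K-2}+u_{K-2}$ and $H=T_{K-1}+u_{K-1}$. By hypothesis, there is $x^*$ in the support of the law of $X_{K-2}$ such that $a^*=H(F(x^*))$ is interior to $\mathcal A$ and $\nabla Q(a^*)\ne0$. Let $n$ be the unit vector along this gradient.

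Choose a closed ball $V$ about $F(x^*)$ on which $H$ takes interior values and $n\cdot\nabla Q(H)\ge|\nabla Q(a^*)|/2$. Take two smooth cutoffs with values in $[0,1]$:

- $\chi_2$ is supported in $V$ and equals one near $F(x^*)$.
- $\chi_1$ is compactly supported with $\chi_1(x^*)=1$, and $F$ maps its support into the interior of $\{\chi_2=1\}$.

With $\mathbf i$ the first coordinate vector, define
$$\zeta_1(x)=\chi_1(x)\cos\big(\omega\,\mathbf i\cdot F(x)+\phi\big)\,\mathbf i,\qquad\zeta_2(y)=\chi_2(y)\sin(\omega\,\mathbf i\cdot y+\phi)\,n.$$
Perturb $u_{K-2}$ by $t\zeta_1$ and $u_{K-1}$ by $t\zeta_2$. Only paths with $F(X_{K-2})\in V$ are affected.

At $t=0$, the first two derivatives of the output are
$$DH\,\zeta_1+\zeta_2\qquad\text{and}\qquad D^2H[\zeta_1,\zeta_1]+2D\zeta_2\,\zeta_1 .$$
These terms, and the second derivative of $\mathcal E$, are bounded uniformly in $\omega$, with the single exception of
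$$2D\zeta_2\,\zeta_1=2\omega\chi_1\cos^2(\omega\,\mathbf i\cdot F+\phi)\,n.$$
Differentiating under the expectation therefore gives
$$J''(0)\le C'-\varsigma\omega\,|\nabla Q(a^*)|\ \mathbb E\big[\big(\chi_1\cos^2(\omega\,\mathbf i\cdot F+\phi)\big)(X_{K-2})\big],$$
with $C'$ independent of $\omega$. For one of $\phi\in\{0,\pi/2\}$, the expectation is at least $\frac12\mathbb E\chi_1(X_{K-2})>0$. ∎

## Appendix C: Proof of Lemma 1

The left side of (5) increases in $t$ and the right side does not, so the root is unique. Solving for it gives $A_1=1$ and
$$A_{k+1}=\max\Big\{1,\ \min\big[(A_k\sqrt e/\sigma)^{d/2},\ (\Lambda A_k)^{d/(d+2)}\big]\Big\}. \tag{12}$$
The right side is continuous and nondecreasing in $A_k$ and $e$, and $A_2\ge A_1$. Part 1 follows by induction, using $\psi_k(t)/t^2=A_k(\psi_k(t))^{-2}$.

If $\sigma=0$, then $A_k=\Lambda^{\theta_k/2}$, where $\theta_1=0$ and $d-\theta_{k+1}=\frac d{d+2}(d-\theta_k)$. This gives (6). If $\Lambda=\infty$, then $A_k=1$ for $e\le\sigma^2$. For $e\ge\sigma^2$ one has $\ell_k/\sigma=(\sqrt e/\sigma)^{G_k}$, where $G_1=1$ and $G_{k+1}=1+dG_k/2$. This gives (7).

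For part 3, suppose that $A_2$ is bounded along a subsequence. Since $\Lambda\to\infty$, (12) forces $\sqrt e=O(\sigma)$. Then every $A_k$ is bounded, so $t=A_K\sqrt e\to0$, a contradiction. Hence $A_2\to\infty$, and the outer maximum in (12) is eventually inactive. For $k\ge2$, (12) then yields
$$A_{k+1}/A_k\ge(A_k/A_{k-1})^{d/(d+2)},$$
and induction completes the proof. ∎

## Appendix D: Proof of Lemma 2

Let $\Omega=\{x\in B_{R+1}:|u_k(x)|>v\}$. On the event in (8), $X_k\in\Omega$. Since $p_k$ is bounded below on $B_{R+2}$,
$$\operatorname{vol}\big(B_{R+2}\cap\{|u_k|>v/2\}\big)\le C\,P_k(|u_k|>v/2). \tag{13}$$
It suffices to prove (8) for each of the two terms in the definition of $b$.

*Lipschitz term.* Let $\Lambda<\infty$ and $r=\min\{v,1\}/(2\Lambda)$. Choose a maximal $2r$-separated subset of $\Omega$. The open balls of radius $r$ about its points are disjoint and lie in the set in (13). The concentric balls of radius $2r+\rho$ cover $\Omega+B_\rho$. Thus
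$$\operatorname{vol}(\Omega+B_\rho)\le C(2+\rho/r)^dP_k(|u_k|>v/2).$$
The event in (8) implies $Y_k\in\Omega+B_\rho$, and $Y_k$ has bounded density by (P2).

*Noise term.* Let $\sigma>0$. Write $X_k=W+\Delta_k+\sigma Z_k$ with $W=T_{k-1}(Y_{k-1})$. The pair $(W,\Delta_k)$ is independent of $Z_k$. Let $\varphi_\sigma$ be the density of $\sigma Z_k$.

On the event $\{|\Delta_k|\le\rho\}$, the law of $X_k$ has a density whose value at $x$ is at most
$$\mathbb E\sup_{|y|\le\rho}\varphi_\sigma(x-W+y)\le C\int\sup_{|y|\le\rho}\varphi_\sigma(z+y)\,dz\le C(1+\rho/\sigma)^d.$$
The first inequality uses (P2). Integrating over $\Omega$ and applying (13) proves the claim. ∎

## Appendix E: Proof of Theorem 3

Put $M_k=\mathbb E[\psi_k(\widehat\Delta_k);\mathcal G_R]$. Since $\Delta_1=u_0(X_0)$ and $p_0$ is bounded below on $B_R$, one has $M_1\le C\mathcal E$.

Let $1\le k<K$ and $U=|u_k(X_k)|$. From (11),
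$$\widehat\Delta_{k+1}\le L\widehat\Delta_k+\min\{1,U\}.$$
Part 1 of Lemma 1 then gives
$$M_{k+1}\le4L^2M_k+4\,\mathbb E\big[\psi_{k+1}(\min\{1,U\});\mathcal G_R\big]. \tag{14}$$

For $0<e<\psi_{k+1}(1)$, apply Lemma 2 with $v=\ell_{k+1}(e)$ and $\rho=\ell_k(e)\le v<1$. By (5), the factor in (8) equals $v^2/e=A_{k+1}(e)^2$. Therefore
$$\mathbb P\big(U>\ell_{k+1}(e),\mathcal G_R\big)\le\mathbb P\big(\widehat\Delta_k>\ell_k(e),\mathcal G_R\big)+CA_{k+1}(e)^2P_k\big(2|u_k|>\ell_{k+1}(e)\big).$$

Integrate over $e$. The left side becomes the expectation in (14), and the first term on the right contributes at most $M_k$. For the second term, put $e_x=\psi_{k+1}(2|u_k(x)|)$. By Tonelli's theorem and monotonicity of $A_{k+1}$, its contribution is at most
$$C\int\!\Big(\int_0^{e_x}A_{k+1}(e)^2de\Big)p_k\,dx\le C\int e_xA_{k+1}(e_x)^2p_k\,dx=4C\int|u_k|^2p_k\,dx.$$
Thus $M_{k+1}\le C(M_k+\mathcal E)$, and (9) follows by induction. ∎

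## Appendix F: Proof of Theorem 4

It suffices to argue along an arbitrary sequence $(\Lambda,\sigma)\to(\infty,0)$. For a cube $S\subset B_R$, define $S^{(K-1)}=S$ and $S^{(k)}=T_k^{-1}(S^{(k+1)})$. By (P1) and (P2), these compact sets lie in a ball determined by $R$, and
$$\operatorname{vol}(S^{(k)})\le C\operatorname{vol}(S)\le C'\,\mathbb P(Y^\circ_{K-1}\in S). \tag{15}$$
Also, $Y_k-Y_k^\circ\to0$ in probability.

*Lower bound.* For some $R'$ determined by $R$, the conditional probability of $\mathcal G_{R'}$ given $Y^\circ_{K-1}\in S_j$ tends to one. So if $u$ realizes the pattern, then $\mathcal G_{R'}$ and $|\Delta_K|\ge|v_j|/2$ eventually hold together with conditional probability at least $1/4$. On this event $\widehat\Delta_K\ge|v_j|/(2R)$, and Lemma 1 gives
$$\psi_K(\widehat\Delta_K)\ge\psi_K(|v_j|)/(4R^2).$$
Summing over $j$ and applying Theorem 3 gives $\mathcal E(u)\ge c\mathcal W$.

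*Upper bound: scales.* First consider a single pair $(S,v)$. Put $e=\psi_K(|v|)$ and $h_k=\ell_k(e)$, so that $h_K=|v|$. By (5) and part 3 of Lemma 1, for $1\le k<K$,
$$h_k\to0,\qquad\frac{b(h_{k+1})}{h_k}\to0,\qquad h_{k+1}^2\Big(\frac{b(h_{k+1})}{h_k}\Big)^d=e\ \text{ eventually}. \tag{16}$$

*Upper bound: first step.* Let $\chi$ be a Lipschitz function on $[-\frac12,\frac12]^d$ with values in $[0,1]$. It vanishes on the boundary and equals one on the concentric cube of side $1-\kappa$, called the *core*.

Tile space by cubes of side $h_1$ centered at the points $z\in h_1\mathbb Z^d$. On each tile meeting $S^{(1)}$, set
$$\nu(y)=(z-y)\,\chi\big((y-z)/h_1\big),$$
and set $\nu=0$ elsewhere. Define $u_0=\nu\circ T_0$.

The Lipschitz constant of $u_0$ is bounded, so it is eventually at most $\Lambda$. The selected tiles eventually have total volume at most $2\operatorname{vol}(S^{(1)})$. Hence
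$$\int|u_0|^2p_0\le Ch_1^2\operatorname{vol}(S)=Ce\operatorname{vol}(S).$$
Given $Y^\circ_{K-1}\in S$, the point $Y_1^\circ$ misses the cores with probability at most $C\kappa$, by (P2) and (15). Fix $\kappa$ so that this is at most $\delta/2$.

*Upper bound: later steps.* Fix $t$ with $\mathbb P(\max_k|Z_k|>t)\le\delta/2$, and put $M=KL^K(t+\sqrt d)$. For $1\le k<K$, let $\mathcal Z_k$ be the set of points of $h_k\mathbb Z^d$ within $Mh_k$ of $S^{(k)}$. Eventually $|\mathcal Z_k|\le C\operatorname{vol}(S)h_k^{-d}$.

For $k<K-1$, choose $y_k(z)$ so that $T_k(z)+y_k(z)$ is a point of $h_{k+1}\mathbb Z^d$ nearest to $T_k(z)$. For $k=K-1$, put $y_k(z)=v$. In both cases $|y_k(z)|\le\sqrt d\,h_{k+1}$.

With $\chi_0(s)=\min\{1,(2-s)_+\}$ and $r_k=Mb(h_{k+1})$, define
$$u_k(x)=\sum_{z\in\mathcal Z_k}y_k(z)\,\chi_0\big(|x-z|/r_k\big).$$
By (16), the summands eventually have disjoint supports. Thus $u_k$ has Lipschitz constant at most $\sqrt d\,h_{k+1}/r_k\le\Lambda$. Again by (16),
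$$\int|u_k|^2p_k\le C|\mathcal Z_k|\,h_{k+1}^2r_k^d\le Ce\operatorname{vol}(S).$$

*Upper bound: the resulting path.* Suppose that $Y^\circ_{K-1}\in S$, that $Y^\circ_1$ lies in a core with center $z_1$, and that $\max_k|Z_k|\le t$. Given the first condition, the other two hold with probability at least $1-\delta$.

Then $X_1=z_1+\sigma Z_1$. Define $z_{k+1}=T_k(z_k)+y_k(z_k)$. Induction on $k<K$ gives
$$|X_k-z_k|\le kL^kt\,\sigma\le r_k,\qquad|z_k-Y_k^\circ|\le kL^k\sqrt d\,h_k\le Mh_k.$$
Indeed, these bounds imply $z_k\in\mathcal Z_k$ and $u_k(X_k)=y_k(z_k)$. The bounds for $k+1$ then follow from (P1) and $h_k\le h_{k+1}$. At the last step,
$$\Delta_K=v+T_{K-1}(X_{K-1})-T_{K-1}(Y_{K-1})=v+O(h_{K-1}+\sigma),$$
which is eventually within $\epsilon$ of $v$.

*Upper bound: superposition.* Apply this construction to each $(S_j,v_j)$ and add the results. At step $k$, the supports lie in shrinking neighborhoods of the disjoint compact sets $S_j^{(k)}$. So the sum is eventually admissible, the paths described above are unchanged, and the losses add. By (15), the total loss is at most $C\mathcal W$.

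If $Y^\circ_{K-1}\notin\bigcup_jS_j$, then each $Y_k^\circ$ has positive distance from $\bigcup_jS_j^{(k)}$. Outside an event of vanishing probability, the path $Y_k$ then avoids all the supports, so $\Delta_K=0$. ∎

## Appendix G: Proof of Theorem 5

*Part 1.* Assume $\mathcal E(u)<\infty$. Let $\mathcal G=\{|Y_0|\le R\}$, $\Delta_t=X_t-Y_t$, $\widehat\Delta_t=\min\{1,|\Delta_t|\}$ and $U_t=|u_t(X_t)|$. The flow of $f$ is uniformly bi-Lipschitz. So $Y_t$ has uniformly bounded density, and it stays in a fixed ball on $\mathcal G$.

The Lipschitz case of Appendix D therefore applies. With $\rho=\min\{v,1\}$, it gives
$$\mathbb P(U_t>v,\ |\Delta_t|<1,\ \mathcal G)\le\mathbb P(\widehat\Delta_t>v,\ \mathcal G)+C\Lambda^d\int\mathbf 1\{|u_t|>v/2\}\,p_t\,dx.$$
Integration against $2v\,dv$ yields
$$\mathbb E[U_t^2;\ |\Delta_t|<1,\ \mathcal G]\le\mathbb E[\widehat\Delta_t^2;\mathcal G]+C\Lambda^d\int|u_t|^2p_t\,dx.$$
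For almost every $t$,
$$\tfrac d{dt}\widehat\Delta_t^2\le C\widehat\Delta_t^2+U_t^2\,\mathbf 1\{|\Delta_t|<1\}.$$
Taking expectations on $\mathcal G$ and applying Grönwall's inequality proves part 1.

*Part 2.* Constants below may depend on $a$ and $\delta$. Let $\Psi_t$ be the flow of $f$, and write $X_t=\Psi_t(y_t)$. The equation $\dot y_t=g_t(y_t)$ corresponds to $u_t\circ\Psi_t=D\Psi_t\,g_t$.

If $g_t$ is $C\Lambda$-Lipschitz and supported in a fixed cube, then $u_t$ is $C'\Lambda$-Lipschitz and $\mathcal E(u)\le C\iint|g_t|^2\,dy\,dt$. Constant factors in $\Lambda$ can be absorbed by rescaling it. It therefore suffices to gather the mass at $a'=\Psi_1^{-1}(a)$ with $\iint|g_t|^2\le C\Lambda^{-d}$.

Take a cube centered at $a'$, of side $h_0$, that contains $X_0$ with probability at least $1-\delta/2$. Its dyadic subcubes of level $j$ have side $h_j=2^{-j}h_0$. Put
$$n=\big\lceil\tfrac34(d+1)\log_2\Lambda\big\rceil,\qquad r=h_n/\Lambda,\qquad\tau_j=\tau\,2^{-j/(d+1)},$$
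where the constant $\tau$ satisfies $\sum_{j\ge0}\tau_j=1/4$. For $j\le n$, one has $\tau_j\ge c\Lambda^{-3/4}$.

*Initial stage.* On each level-$n$ cube with center $z$, use
$$g_t(y)=\Lambda(z-y)\,\chi\big((y-z)/h_n\big)$$
for a time $\Lambda^{-1}\log(\sqrt d\,\Lambda)$. Here $\chi$ is as in Appendix F, with $\kappa$ so small that the cores miss mass at most $\delta/2$. Each core contracts to within $r$ of its center. The cost is at most $C\Lambda h_n^2\log\Lambda=o(\Lambda^{-d})$.

*Merging stages.* Proceed through $j=n-1,\dots,0$. At the start of stage $j$, the retained mass in each level-$j$ cube with center $z$ lies within $r$ of its $2^d$ child centers $z_i$.

Let $\lambda$ start at one and solve $\dot\lambda=-\min\{1/\tau_j,\ \Lambda\lambda\}$. End the stage when $\lambda=r/(2\sqrt d\,h_j)$. The duration is $\tau_j+O(\Lambda^{-1}\log\Lambda)$ at most, hence at most $2\tau_j$ for large $\Lambda$.

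Put $\rho_j=h_j/(\tau_j\Lambda)$, so that $r\le\rho_j$ and $\rho_j/h_j\to0$ uniformly in $j$. With $z_i(t)=z+\lambda(t)(z_i-z)$, use
$$g_t(y)=\frac{\dot\lambda}{\lambda}\,(y-z)\ \chi_0\Big(\frac{\min_i|y-z_i(t)|}{\rho_j}\Big).$$
Its support stays inside the cube. On the support, $|y-z|\le\lambda\sqrt d\,h_j+2\rho_j$. Hence $|g_t|\le(\sqrt d+2)h_j/\tau_j$, and $g_t$ is $(\sqrt d+3)\Lambda$-Lipschitz.

A retained point follows $y_t=z+\lambda(t)(y_{\rm start}-z)$, because this path stays within $\lambda r\le\rho_j$ of some $z_i(t)$. It therefore ends within $r$ of $z$, as the next stage requires.

The total support has volume at most $C(\rho_j/h_j)^d$. So stage $j$ costs at most
$$C\tau_j\,(h_j/\tau_j)^2\,(\tau_j\Lambda)^{-d}\le C\,2^{-j}\Lambda^{-d}.$$
These costs sum to $O(\Lambda^{-d})$, and the total duration is less than one for large $\Lambda$. Set $g_t=0$ afterward. With probability at least $1-\delta$, $|y_1-a'|\le r$, and so $|X_1-a|\le Cr\le\delta$. ∎

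## Appendix H: Proof of Theorem 6

Part 3 of Lemma 1 gives $\varsigma_c=A_K(\varsigma_c)^{-2}\to0$.

For case 1, comparison with $u=0$ gives
$$\mathcal E(u)\le\varsigma\,(\max Q-\min Q+o(1))=o(\varsigma_c).$$
By Lemma 1, $\psi_K(t)\ge\varsigma_ct^2$ for $t\le1$. Theorem 3 then gives $\mathbb E[\widehat\Delta_K^2;\mathcal G_R]\to0$ for every $R$. Letting $R$ grow proves convergence in probability.

For case 2, let $a^*$ maximize $Q$, and fix $0<\delta<1/2$. Choose finitely many disjoint closed cubes $S_j$ that contain $Y^\circ_{K-1}$ with total probability at least $1-\delta$. Take them so small that $T_{K-1}$ varies by at most $\delta$ on each.

Put $v_j=a^*-T_{K-1}(x_j)$, where $x_j$ is the center of $S_j$. Omit from the pattern any cube with $v_j=0$, since no displacement is needed there. By Lemma 1, $\mathcal W\le C_\delta\varsigma_c$.

Theorem 4, with $\epsilon\le\delta$, supplies an admissible competitor of loss at most $C'_\delta\varsigma_c=o(\varsigma)$. Eventually its output lies within $3\delta$ of $a^*$ with probability at least $1-4\delta$. Compare $u$ with this competitor and use $\mathcal E(u)\ge0$. Letting $\delta\to0$, continuity of $Q$ gives
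$$\liminf\mathbb EQ(\Pi X_K)\ge Q(a^*).\qquad∎$$

## References

[1] B. Dong, L. Huang, N. Pang, and H. Chen, "Diffusion policy with behavioral advantage correction for offline reinforcement learning," 2026, *arXiv:2608.02332*.

[2] A. Kumar, A. Zhou, G. Tucker, and S. Levine, "Conservative Q-learning for offline reinforcement learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[3] S. Fujimoto and S. S. Gu, "A minimalist approach to offline reinforcement learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[4] Z. Wang, J. J. Hunt, and M. Zhou, "Diffusion policies as an expressive policy class for offline reinforcement learning," in *Proc. Int. Conf. Learn. Represent.*, 2023.

[5] J. Ho, A. Jain, and P. Abbeel, "Denoising diffusion probabilistic models," in *Proc. Adv. Neural Inf. Process. Syst.*, 2020.

[6] J. Song, C. Meng, and S. Ermon, "Denoising diffusion implicit models," in *Proc. Int. Conf. Learn. Represent.*, 2021.

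[7] C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, and J. Zhu, "DPM-Solver: A fast ODE solver for diffusion probabilistic model sampling in around 10 steps," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022.

[8] B. Kang, X. Ma, C. Du, T. Pang, and S. Yan, "Efficient diffusion policies for offline reinforcement learning," in *Proc. Adv. Neural Inf. Process. Syst.*, 2023.

[9] S. Park, Q. Li, and S. Levine, "Flow Q-learning," in *Proc. Int. Conf. Mach. Learn.*, 2025.

[10] Y. Song, C. Durkan, I. Murray, and S. Ermon, "Maximum likelihood training of score-based diffusion models," in *Proc. Adv. Neural Inf. Process. Syst.*, 2021.

[11] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang, "Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions," in *Proc. Int. Conf. Learn. Represent.*, 2023.

[12] M. S. Albergo and E. Vanden-Eijnden, "Building normalizing flows with stochastic interpolants," in *Proc. Int. Conf. Learn. Represent.*, 2023.

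[13] J. Benton, G. Deligiannidis, and A. Doucet, "Error bounds for flow matching methods," *Trans. Mach. Learn. Res.*, 2024.

[14] G. Li, Y. Wei, Y. Chi, and Y. Chen, "A sharp convergence theory for the probability flow ODEs of diffusion models," 2024, *arXiv:2408.02320*.

[15] D. Z. Huang, J. Huang, and Z. Lin, "Convergence analysis of probability flow ODE for score-based generative models," 2024, *arXiv:2404.09730*.

[16] M. Duprez, M. Morancey, and F. Rossi, "Approximate and exact controllability of the continuity equation with a localized vector field," *SIAM J. Control Optim.*, vol. 57, no. 2, 2019.

[17] Q. Xia, "Optimal paths related to transport problems," *Commun. Contemp. Math.*, vol. 5, no. 2, 2003.

[18] X. Lin *et al.*, "Decoupling policy extraction for offline reinforcement learning," 2026, *arXiv:2608.20909*.

[19] Q. Li and S. Levine, "Q-learning with adjoint matching," 2026, *arXiv:2601.14234*.

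[20] A. S. Kechris, *Classical Descriptive Set Theory*. New York, NY, USA: Springer, 1995.
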